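# Grammatical Inference from the Square Root of the Number of Likely Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that most of the mass of an unknown stochastic language lies on $N$ strings of length at most $L$. Estimating it by counting takes of the order of $N$ examples. We give an algorithm which uses $\sqrt N+|\Sigma|$ unparsed strings over the alphabet $\Sigma$, up to a factor polynomial in a size bound $m$, in $L$, in the inverse accuracy and in $\log(2N|\Sigma|)$. Its running time is polynomial in the sample size. Up to the prescribed accuracy, its expected Hellinger error is at most three times that of the best probabilistic context-free grammar or rational stochastic language of size $m$. No condition on singular values, ambiguity or identifiability is needed.

For targets generated by a probabilistic context-free grammar, we also show that $N^{1/k}$ can replace $\sqrt N$, if the probabilities of most strings may be underestimated by the $k$-th power of a polynomial. Under the planted noisy XOR conjecture, no polynomial-time learner improves the exponent $1/2$, and a loss of $m^{\Omega(k)}$ is unavoidable for $k\ge3$. The hypotheses we output may be much larger than the target grammar.

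## 1. Introduction

In probabilistic grammatical inference, a learner receives independent strings from an unknown distribution $p$ on $\Sigma^*$, called a *stochastic language*, and must estimate $p$. If $p$ is spread over $N$ strings, counting succeeds with about $N$ examples. Assuming a grammar should allow the learner to succeed earlier, while most likely strings are still unseen. We study how much earlier this can be done in polynomial time.

Bailly et al. (2009) proposed to infer rational stochastic languages globally, by a Principal Component Analysis of the table of prefixes and suffixes of the sample. Hsu, Kakade and Zhang (2012) developed a related method for Hidden Markov Models. The usual $l_1$ guarantees for these methods deteriorate with the smallest nonzero singular value of the table, and low-rank truncation can behave badly on misspecified targets (Kulesza et al., 2014). Conditioning assumptions can be weakened or removed by exhaustive search (Abe & Warmuth, 1992) or with conditional queries (Kakade et al., 2023; Liu & Moitra, 2025).

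Less is known for probabilistic context-free grammars (PCFGs). Spectral methods apply when the shapes of the parse trees are observed (Bailly et al., 2010; Cohen et al., 2014). Efficient methods for plain strings cover restricted classes (Clark, 2006; Hsu, Kakade & Liang, 2012; Clark & Fijalkow, 2020). To our knowledge, no polynomial-time method was known to learn every PCFG from $N^{1-c}$ strings, up to polynomial factors, for any $c>0$.

The closest results concern a single known table. Jain and Orlitsky (2020) learn a low-rank probability matrix from a number of examples nearly linear in its side. For a rational language on strings of length $L$, cutting in the middle then gives about $|\Sigma|^{\lceil L/2\rceil}$ examples. Barak and Moitra (2016) complete an incoherent third-order tensor from about the square root of its number of entries, sampled uniformly. In our problem, the place where a string should be cut depends on its hidden parse, and the tables are neither uniformly sampled nor incoherent.

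Section 2 states the results and Section 3 collects definitions and tools. Section 4 describes the main algorithm, which is analysed in Section 5. Section 6 treats smaller samples and gives the lower bound.

## 2. Overview of Results

For nonnegative summable functions on $\Sigma^*$, let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. For stochastic languages, $\|p-q\|_1\le 2H(p,q)$. Throughout, $m,L,N$ and $1/\epsilon$ are positive integers. We call $p$ *$(N,L,\epsilon)$-concentrated* if $p(W)\ge1-\epsilon^2$ for some set $W$ of at most $N$ strings of length at most $L$. The learner does not know $W$.

Section 3 defines a class $\mathcal G_m$ of stochastic languages. It contains those generated by a PCFG in Chomsky normal form with $m$ nonterminals. It also contains every rational stochastic language of rank $d$, provided that $d+d^2\le m$.

**Theorem 1.** *There is an algorithm which, given $m,L,N,\epsilon$ and*
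$$(\sqrt N+|\Sigma|)\cdot\mathrm{poly}\big(m,L,1/\epsilon,\log(2N|\Sigma|)\big)$$
*independent examples from any $(N,L,\epsilon)$-concentrated stochastic language $p$, runs in time polynomial in this number and outputs a stochastic language $q$, as a finite table, with*
$$\mathbb E\,H(p,q)\le 3\inf_{g\in\mathcal G_m}H(p,g)+14\epsilon .$$

In particular, $\mathbb E\|p-q\|_1\le28\epsilon$ when $p\in\mathcal G_m$. The proof shows that most parse trees have a node whose three branches have each been seen in the sample. An inclusion–exclusion formula turns this into a short sum of product functions. The algorithm maximizes the likelihood over a convex relaxation of such sums.

Smaller samples still give a weaker guarantee.

**Theorem 2.** *There are polynomials $B,C$ in $m,L,1/\epsilon$ and a polynomial-time algorithm with the following property. Let $p$ be $(N,L,\epsilon)$-concentrated and generated by a PCFG in Chomsky normal form with $m$ nonterminals, and let $k\ge1$ be an integer. Given $L$ and at least $C(N^{1/k}+|\Sigma|)$ examples, the algorithm outputs a PCFG whose language $q$ satisfies*
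$$\Pr\big[q(w)\ge p(w)/B^k\big]\ge1-5\epsilon ,$$
*where the probability is over the sample and an independent $w\sim p$.*

Suppose that strings longer than $L$ have mass at most $\epsilon^2$. We may then take $N=(|\Sigma|+1)^L$ and $k=\lceil\delta L/\ln B\rceil$. For a fixed alphabet and fixed $\delta>0$, the sample size and the time become polynomial in $m,L,1/\epsilon$, and $\ln(p(w)/q(w))\le\delta L+\ln B$ with probability at least $1-5\epsilon$. This is a context-free counterpart of the per-letter guarantee of Sharan et al. (2018) for Hidden Markov Models.

Theorem 3, in Section 6.2, gives the corresponding lower bounds under the planted noisy XOR conjecture. They already hold for deterministic automata over two letters. Under that conjecture, deterministic automata and ambiguous context-free grammars thus have the same optimal exponent of $N$.

## 3. Preliminaries

The empty string is written $\lambda$. Trees are binary, with leaves labelled in $\Sigma$. The *yield* of a tree is the string of its leaves.

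A *multiplicity grammar* consists of a real vector space $V$, vectors $\tau_a\in V$ for $a\in\Sigma$, a bilinear map $\varphi:V\times V\to V$ and a linear form $\iota$. It assigns a vector to each tree by $[a]=\tau_a$ and $[(t,t')]=\varphi([t],[t'])$. The *weight* of $t$ is $\iota([t])$.

The grammar is *stochastic* if all tree weights are nonnegative and sum to at most 1. Its parameters may be negative. Its language $g$ gives each nonempty string the total weight of the trees with that yield, and gives the remaining mass to $\lambda$. We write $\mathcal G_m$ for the class of these languages with $\dim V\le m$. Apart from the mass of $\lambda$, they are the yields of the rational stochastic tree languages of Denis and Habrard (2007). Two cases matter here.

- **PCFGs.** We always assume that derivations from each nonterminal terminate almost surely. For a grammar in Chomsky normal form with $m$ nonterminals, take $V=\mathbb R^m$ and let $[t]_A$ be the probability that $A$ derives $t$.
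- **Rational stochastic languages.** Let $p(a_1\cdots a_\ell)=\alpha M_{a_1}\cdots M_{a_\ell}\omega$, with $d\times d$ matrices. Take $V=\mathbb R^d\times\mathbb R^{d\times d}$, $\tau_a=(\alpha M_a,M_a)$, $\varphi((x,M),(x',M'))=(xM',0)$ and $\iota(x,M)=x\omega$. The left comb with yield $w$ has weight $p(w)$, and the other trees have weight 0.

An *arc* of $\{1,\dots,\ell\}$ is an interval, possibly empty, or the complement of an interval. A *fragment* consists of a length $\ell\le L$, an arc and an assignment of letters to that arc. A string *contains* the fragment if it has length $\ell$ and agrees with the assignment. A *subfragment* is a restriction to an arc included in the original one. A fragment has at most $(L+1)^2$ subfragments, itself included.

A *cut* is a tuple $\kappa=(\ell,i_1,i_2,i_3)$ with $0\le i_1\le i_2\le i_3\le\ell\le L$. It splits each string of length $\ell$ into three fragments $x,y,z$, carried by $(i_1,i_2]$, by $(i_2,i_3]$ and by the remaining positions. There are at most $P=(L+1)^4$ cuts.

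We use the following standard facts, in which the $\sigma_i$ are independent uniform signs.

- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate forms have norm 1.
- **Grothendieck's inequality** (see Pisier, 2012). For real $a_{ij}$ and vectors $\xi_i,\zeta_j$ in a Euclidean unit ball, $\sum a_{ij}\langle\xi_i,\zeta_j\rangle\le2\max_{s_i,t_j=\pm1}\sum a_{ij}s_it_j$.
- **Rademacher averages** (see Shalev-Shwartz & Ben-David, 2014, Ch. 26). For $A\subset\mathbb R^n$, put $\mathcal R(A)=\mathbb E\sup_{a\in A}\sum\sigma_ia_i$. If $A\subset[-1,1]^n$ is finite, then $\mathcal R(A)\le\sqrt{2n\ln|A|}$. Applying a $c$-Lipschitz function to each coordinate multiplies $\mathcal R$ by at most $c$ (*contraction*). Over a class of bounded functions, the expected supremum of the mean minus the empirical mean on $n$ independent points is at most $2/n$ times the expected $\mathcal R$ of the class on these points (*symmetrization*).
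- **Matrix Bernstein inequality** (Tropp, 2015, Thm. 6.1.1). Let $A_c$ be independent centered symmetric $d\times d$ matrices with $\|A_c\|\le R$ and $\|\sum\mathbb EA_c^2\|\le v$. Then $\mathbb E\|\sum A_c\|\le\sqrt{2v\ln 2d}+\frac R3\ln2d$.

**Lemma 1.** *Let $\mathcal F_0$ be a finite family of events, with weights $e(x)\ge0$ of sum at most $E$. Let $\mu(x)$ be the frequency of $x$ among $M$ examples from $p$. Call $x$ missed if $\mu(x)<e(x)/\Lambda$. The expected $p$-mass of the union of the missed events is at most $2E/\Lambda+4|\mathcal F_0|/M$.*

*Proof.* The events with $p(x)\le2e(x)/\Lambda$ have total mass at most $2E/\Lambda$. Any other event is missed only if $\mu(x)<p(x)/2$. By Chebyshev's inequality, this has probability at most $4/(Mp(x))$. Multiply by $p(x)$ and sum. □

## 4. Principle of the algorithm

The algorithm uses two independent samples, $S_1$ of size $M$ and $S_2$ of size $n$. Its parameters are
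$$\Lambda=\frac{3mP}{\epsilon^2},\qquad K=2m^3\Lambda^3,\qquad\beta=\frac{\epsilon^2}P,\qquad M=\Big\lceil\frac{12m^3P^2}{\epsilon^4}\big(\sqrt N+|\Sigma|\big)\Big\rceil,$$
$$J=\lceil1+\log_2M\rceil^3,\qquad\gamma=\frac{\epsilon^2\beta^2}{30K^2PJ},\qquad M'=\frac{3M}{\sqrt\gamma},\qquad n=\big\lceil M'\gamma^{-3}\ln(2M'^2)\big\rceil .$$
Thus $M+n$ has the size announced in Theorem 1.

### 4.1. Estimating the support

Let $\mu(x)$ be the fraction of the strings of $S_1$ that contain the fragment $x$. If $\kappa$ splits $w$ into $x,y,z$, put $\nu_\kappa(w)=\mu(x)\mu(y)\mu(z)$. Put $\nu_\kappa(w)=0$ if $w$ has the wrong length. Define
$$\nu=\sum_\kappa\nu_\kappa,\qquad D=\{w:\nu(w)\ge M^{-2}\}.$$
The total mass of $\nu$ is at most $P$. The set $D$ can be listed by examining at most $PM^3$ recombinations of observed fragments.

### 4.2. Building the hypothesis class

Let $X,Y,Z$ be finite sets. Consider positive semi-definite matrices $\Gamma$ with diagonal entries at most 1, indexed by the disjoint union of $X$, $Y$, $Z$, $Y\times Z$, $X\times Z$ and $X\times Y$. Let $\mathcal T(X,Y,Z)$ be the set of functions $T$ for which some such $\Gamma$ satisfies, for all indices,
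$$T(x,y,z)=\Gamma(x,yz)=\Gamma(y,xz)=\Gamma(z,xy),\qquad\Gamma(yz,y'z')=\Gamma(yz',y'z).\tag{1}$$

This is a relaxation of the kind used by Barak and Moitra (2016). The set $\mathcal T$ is convex, its members are bounded by 1, and membership is preserved under restriction to subsets of $X,Y,Z$. It contains every product $a(x)b(y)c(z)$ of functions bounded by 1, as a matrix $\Gamma$ of rank at most one shows.

Let $\mathcal T_\kappa$ be this class when $X,Y,Z$ are the three sets of fragments that $\kappa$ produces from $S_1$. The hypothesis class is the convex set
$$\mathcal Q=\Big\{q=1_D\cdot K\sum_\kappa\nu_\kappa T_\kappa\ :\ T_\kappa\in\mathcal T_\kappa,\ \ q\ge\beta\nu\text{ on }D\Big\}.$$
Every $q\in\mathcal Q$ satisfies $\beta\nu\le q\le K\nu$ on $D$. Put $\rho=K/\beta$.

### 4.3. The algorithm

> **Algorithm 1.** Likelihood maximization over recombined fragments
>
> **Data:** samples $S_1$ and $S_2=(w_1,\dots,w_n)$
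>
> **Result:** a stochastic language
>
> 1. Compute $\mu$, $D$ and the $\nu_\kappa$ from $S_1$. If $D$ is empty, return any point mass.
> 2. Find $\hat q\in\mathcal Q$ that maximizes, to within $\epsilon^4/(2\rho^2)$,
> $$F(q)=\frac1n\sum_{i:\,w_i\in D}\ln q(w_i)-\|q\|_1 .$$
> 3. Return $\hat q/\|\hat q\|_1$.

Step 2 is a concave maximization in the entries of the matrices $\Gamma_\kappa$. There are polynomially many entries, all in $[-1,1]$, and $F$ has a polynomial Lipschitz constant on the feasible set. The matrices with diagonal entries $1/2$ and all other entries $1/4$ are feasible. So is the ball of Frobenius radius $1/8$ around them in the subspace defined by (1). The ellipsoid method therefore performs Step 2 in polynomial time (Grötschel et al., 1988).

### 4.4. Example

Let $U$ be a set of $u$ strings of equal length, divided into unknown halves $U_0$ and $U_1$. Let $p$ be uniform on $U_0U_0\cup U_1U_1$, which models agreement between two phrases. A sample of size $O(u\log u)$ shows almost none of the $u^2/2$ sentences, but it is likely to show every phrase.

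For the middle cut, $\nu_\kappa$ is then roughly uniform on $UU$. It covers the target, but puts half of its mass on ungrammatical strings. Step 2 can correct this with the factor $1+\chi(x)\chi(y)$, where $\chi=\pm1$ indicates the half.

## 5. Consistency

Fix an $(N,L,\epsilon)$-concentrated $p$, a corresponding set $W$, and any $g\in\mathcal G_m$.

### 5.1. The class contains a good hypothesis

**Proposition 1.** *There is $q^\circ\in\mathcal Q$, depending on $S_1$ but not on $S_2$, with $\mathbb E\,H(p,q^\circ)\le H(p,g)+4\epsilon$.*

*Proof.* **Cuts of a tree.** For a tree shape $b$ with $\ell$ leaves, $2\le\ell\le L$, let $g_b(w)$ be the weight of the tree with shape $b$ and yield $w$. We call the internal nodes of $b$ its *vertices*, and the links between internal nodes its *edges*.

A vertex whose children span $(i_1,i_2]$ and $(i_2,i_3]$ has the cut $(\ell,i_1,i_2,i_3)$. An edge whose lower end spans $(i_1,i_3]$ has the cut $(\ell,i_1,i_3,i_3)$. Its two nonempty arcs are its *sides*. For $\ell\le1$ we use a single shape, with one vertex, the cut $(\ell,0,\ell,\ell)$, and $g_b=g$.

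No cut is both a vertex cut and an edge cut. Put $\operatorname{sgn}\kappa=1$ in the first case and $-1$ in the second. Let $G_\kappa$ be the sum of $g_b$ over the shapes that have the cut $\kappa$. Then $0\le G_\kappa\le g$.

**Factorization.** A shape with a given vertex cut is obtained by choosing independently the two subtrees and the surrounding context. By multilinearity,
$$G_\kappa(x,y,z)=f_3(z)\big(\varphi(f_1(x),f_2(y))\big),$$
where $f_1,f_2$ take values in $V$ and $f_3$ in its dual. For an edge cut, $G_\kappa=f_3(z)(f_1(x))$. In all cases, including $\ell\le1$, we get $G_\kappa\in U_1\otimes U_2\otimes U_3$ for three spaces of functions of dimension at most $m$.

Choose Auerbach bases of these spaces for the $l_1$ norm. By the Hahn–Banach theorem, each coordinate form is the pairing with a function bounded by 1. Since $\|G_\kappa\|_1\le1$, it follows that $G_\kappa$ is a combination of at most $m^3$ products of basis functions, with coefficients in $[-1,1]$.

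For a fragment $x$, let $e(x)$ be the sum of $|a(x)|$ over all the basis functions $a$, of all cuts, that are defined at $x$. Then $\sum_xe(x)\le3mP$. For an edge cut the middle basis is a single constant $\pm1$, so
$$G_\kappa(x,y,z)\le e(x)e(z).\tag{2}$$

**Usable fragments.** Put $s=\epsilon/\sqrt{NP}$. Let $\mathcal F_0$ consist of the subfragments of fragments with $e\ge s$, together with all fragments having at most one letter. Then
$$|\mathcal F_0|\le(L+1)^2\big(3mP/s+|\Sigma|\big)\le3mP^2(\sqrt N+|\Sigma|)/\epsilon .$$
Call $x\in\mathcal F_0$ *missed* if $\mu(x)<e(x)/\Lambda$. By Lemma 1, the strings that contain a missed fragment have expected $p$-mass at most $3\epsilon^2$.

Let $\mathcal F$ be the set of fragments of $\mathcal F_0$ with no missed subfragment. It is closed under taking subfragments. A cut *fits* $w$ if it splits $w$ into three fragments of $\mathcal F$.

**Inclusion–exclusion.** Fix $w$ and a shape. If an edge fits, then both its ends fit, because each arc at either end lies within a side of the edge. Conversely, suppose that an edge separates two fitting vertices. Each of its sides lies within an arc of the fitting vertex on the opposite side, so the edge fits.

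The fitting vertices and edges therefore form a subtree, possibly empty. A nonempty tree has one more vertex than it has edges. Hence
$$g^\circ(w):=\sum_\kappa\operatorname{sgn}\kappa\cdot G_\kappa(w)\,1[\kappa\text{ fits }w]=\sum_{b:\text{ some vertex of }b\text{ fits }w}g_b(w).\tag{3}$$
In particular $0\le g^\circ\le g$.

Now suppose that $|w|\le L$ and that $w$ contains no missed fragment. Consider a shape in which every edge has a side whose fragment is in $\mathcal F_0$. Direct each edge away from such a side. Some vertex has no outgoing edge. Each of its three fragments either lies on the far side of an incoming edge or has at most one letter, so this vertex fits.

Every shape omitted from (3) thus has an edge with $e<s$ on both sides. By (2),
$$g(w)-g^\circ(w)\le Ps^2=\epsilon^2/N.\tag{4}$$

**Membership in $\mathcal Q$.** Every basis function satisfies $|a(x)|1_{\mathcal F}(x)\le\Lambda\mu(x)$. So the term of $\kappa$ in (3) equals $m^3\Lambda^3\nu_\kappa T_\kappa$, where $T_\kappa$ is a convex combination of products of functions bounded by 1. Therefore $g^\circ=\frac K2\sum_\kappa\nu_\kappa T_\kappa$ with $T_\kappa\in\mathcal T_\kappa$, taking $T_\kappa=0$ for unused cuts. Since $T_\kappa/2+\beta/K\in\mathcal T_\kappa$, the function
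$$q^\circ=(g^\circ+\beta\nu)1_D$$
belongs to $\mathcal Q$.

**Error.** Let $f=g^\circ1_D$, and let $W'$ be the set of strings of $W$ with no missed fragment. Outside $D$ we have $g^\circ\le K/M^2\le\epsilon^2/N$. With (4), this gives $g-f\le2\epsilon^2/N$ on $W'$. Since $0\le f\le g$,
$$|\sqrt p-\sqrt f|\le|\sqrt p-\sqrt g|+\sqrt{g-f}\;1_{W'}+\sqrt p\;1_{\Sigma^*\setminus W'}.$$
Hence $H(p,f)\le H(p,g)+\big(2\epsilon^2+p(\Sigma^*\setminus W')\big)^{1/2}$. The last term has expectation at most $\sqrt6\,\epsilon$. Finally, $H(f,q^\circ)^2\le\beta\|\nu\|_1\le\epsilon^2$. □

### 5.2. Convergence of empirical averages

The next bound holds for arbitrary points, which matters because $p$ is arbitrary. Its proof adapts the refutation of semi-random 3-XOR formulas by Abascal et al. (2021), with the degree normalization of Hsieh et al. (2023). Its first step is the max-norm argument of Srebro and Shraibman (2005).

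**Lemma 2.** *Let $Q\ge2$ and $0<\gamma\le1$. Suppose that $|X|,|Y|,|Z|\le Q$, that $|X||Y||Z|\le Q^2$ and that $n\ge Q\gamma^{-3}\ln(2Q^2)$. For any list of at most $n$ points $(x_i,y_i,z_i)$,*
$$\mathbb E\sup_{T\in\mathcal T(X,Y,Z)}\sum_i\sigma_iT(x_i,y_i,z_i)\le14\gamma n .$$

*Proof.* Write $\Gamma$ as the Gram matrix of vectors $\xi$ of norm at most 1. We split the points into three groups.

The first group consists of the points whose pair $(x,y)$ occurs more than $\gamma^{-2}$ times. There are at most $\gamma^2n$ such pairs, and $|Z|\le\gamma^2n$. Since $T=\langle\xi_z,\xi_{xy}\rangle$, Grothendieck's inequality bounds the supremum by twice a maximum over at most $2^{2\gamma^2n}$ sign vectors. This group contributes at most $2\sqrt{4\gamma^2n^2\ln2}\le4\gamma n$.

The second group consists of the other points whose pair $(x,z)$ occurs more than $\gamma^{-2}$ times. It contributes at most $4\gamma n$ in the same way.

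Divide the remaining points into at most $2|X|$ blocks, each with a common $x$ and at most $k=\lceil n/|X|\rceil$ points. Use $T=\langle\xi_x,\xi_{yz}\rangle$, the Cauchy–Schwarz inequality and the last identity of (1). The square of the sum over this group is at most
$$2|X|\sum_{\text{blocks }c}\Big\|\sum_{i\in c}\sigma_i\xi_{y_iz_i}\Big\|^2\le2|X|\big(n+\langle A,\Gamma'\rangle\big).\tag{5}$$
Here $\Gamma'$ is the principal submatrix of $\Gamma$ indexed by $Y\times Z$, and
$$A=\sum_cA_c,\qquad A_c=\sum_{i\ne j\in c}\sigma_i\sigma_j\,\mathbf e_{y_iz_j}\mathbf e_{y_jz_i}^{\top}.$$
The matrices $A_c$ are symmetric, centered and independent. Their absolute row sums are at most $\gamma^{-4}$, because each $y$ and each $z$ occurs at most $\gamma^{-2}$ times in a block.

For $\omega\in Y\times Z$, let $d_\omega$ count the ordered pairs $i\ne j$ in a common block with $y_iz_j=\omega$. Put $\bar d=nk/(|Y||Z|)$, so that $\bar d\ge n^2/Q^2\ge\gamma^{-6}\ln(2Q^2)$. Let $\Delta=\operatorname{diag}(d_\omega+\bar d)$, $\tilde A_c=\Delta^{-1/2}A_c\Delta^{-1/2}$ and $\tilde A=\sum_c\tilde A_c$. As $\Gamma'$ is positive semi-definite with diagonal at most 1,
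$$\langle A,\Gamma'\rangle\le\|\tilde A\|\operatorname{tr}\Delta\le2nk\|\tilde A\|.$$

We have $\|\tilde A_c\|\le\gamma^{-4}/\bar d$. The products $\sigma_i\sigma_j$ of distinct unordered pairs are orthonormal. A pair with $\omega=y_iz_j$ and $\omega'=y_jz_i$ thus contributes at most $2(\mathbf e_\omega\mathbf e_\omega^\top+\mathbf e_{\omega'}\mathbf e_{\omega'}^\top)/(\Delta_\omega\Delta_{\omega'})$ to $\sum_c\mathbb E\tilde A_c^2$. This sum therefore has norm at most $2/\bar d$.

The matrix Bernstein inequality gives $\mathbb E\|\tilde A\|\le2\gamma^3+\gamma^2/3\le3\gamma^2$. Since $|X|\le\gamma^2n$ and $|X|k\le2n$, the supremum of (5) has expectation at most $26\gamma^2n^2$. The third group contributes at most $6\gamma n$. □

For $q\in\mathcal Q$, let $\psi_q=q^\circ/q-1$ on $D$ and $\psi_q=0$ elsewhere. Define
$$\Xi=\sup_{q\in\mathcal Q}\Big(\sum_wp(w)\psi_q(w)-\frac1n\sum_i\psi_q(w_i)\Big).$$
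Taking $q=q^\circ$ shows that $\Xi\ge0$.

**Proposition 2.** *For every $S_1$, $\mathbb E[\Xi\mid S_1]\le\epsilon^2$.*

*Proof.* On $D$, the value $\psi_q(w)$ is a $K/\beta^2$-Lipschitz function of $q(w)/\nu(w)\in[\beta,K]$. Symmetrization and contraction give
$$\mathbb E[\Xi\mid S_1]\le\frac{2K^2}{\beta^2n}\sum_\kappa\mathbb E\sup_{T\in\mathcal T_\kappa}\sum_{i:\,w_i\in D}\sigma_i\frac{\nu_\kappa(w_i)}{\nu(w_i)}T(w_i).$$

Fix $\kappa$ and $S_2$. The points with $\nu_\kappa/\nu<\gamma$ contribute at most $\gamma n$. The others satisfy $\nu_\kappa\ge\gamma M^{-2}$, and contraction removes their factors $\nu_\kappa/\nu\le1$.

Sort these points into at most $J$ groups, according to the intervals $(2^{-a-1},2^{-a}]$ that contain the frequencies of their three fragments. On a given arc, at most $\min(M,2/\mu(x))$ fragments have their frequency in the same interval as $x$. So each nonempty group lies in a product of three sets of size at most $M$, whose sizes have product at most $8M^2/\gamma\le M'^2$.

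Lemma 2, with $Q=M'$, bounds the contribution of each group by $14\gamma n$. Altogether, $\mathbb E[\Xi\mid S_1]\le30K^2PJ\gamma/\beta^2=\epsilon^2$. □

### 5.3. Proof of Theorem 1

Maximum likelihood over a convex class is known to be robust in Hellinger distance (Baraud & Birgé, 2018). We give the short argument needed here.

Along the segment $\hat q+t(q^\circ-\hat q)$, $0\le t\le1$, the second derivative of $F$ is at least $-\rho^2$. Comparing $t=0$ with $t=\epsilon^2/\rho^2$ and using the tolerance of Step 2, we find that the derivative at $t=0$ is at most $\epsilon^2$. That is,
$$\frac1n\sum_i\psi_{\hat q}(w_i)-\|q^\circ\|_1+\|\hat q\|_1\le\epsilon^2 .$$
Put $r=\sqrt{pq^\circ}$, which vanishes outside $D$. By the definition of $\Xi$,
$$\begin{aligned}H(r,\hat q)^2\le\sum_D\frac{(r-\hat q)^2}{\hat q}&=\sum_D\frac{pq^\circ}{\hat q}-2\|r\|_1+\|\hat q\|_1\\&\le p(D)+\|q^\circ\|_1-2\|r\|_1+\epsilon^2+\Xi\\&\le H(p,q^\circ)^2+\epsilon^2+\Xi .\end{aligned}$$
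Since $r$ lies between $p$ and $q^\circ$ at every string, $H(p,r)\le H(p,q^\circ)$. Hence
$$H(p,\hat q)\le2H(p,q^\circ)+\sqrt{\epsilon^2+\Xi}.$$

Let $\theta\in[0,\pi/2]$ be the angle between $\sqrt p$ and $\sqrt{\hat q}$. The normalized output is at distance $2\sin(\theta/2)\le\sqrt2\sin\theta\le\sqrt2H(p,\hat q)$ from $p$. The same bound holds, with $\hat q=0$, when $D$ is empty. By Propositions 1 and 2, the expected error is at most
$$\sqrt2\big(2H(p,g)+8\epsilon+\sqrt2\epsilon\big)\le3H(p,g)+14\epsilon .$$
The algorithm does not depend on $g$, so we may take the infimum over $\mathcal G_m$. □

## 6. Smaller samples

### 6.1. Proof of Theorem 2

With fewer examples, we recombine more pieces. A *pattern* is a pair of strings $(u,v)$ with $1\le|uv|\le L$. A string *contains* it if the string has length at most $L$ and lies in $\Sigma^*u\Sigma^*v\Sigma^*$. Let $\mu(u,v)$ now be the fraction of the examples that contain $(u,v)$. Then $\|\mu\|_1\le P$.

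> **Algorithm 2.** A grammar with one nonterminal
>
> **Data:** a sample and the length $L$
>
> **Result:** the PCFG (arbitrary if $\mu=0$) with the rules
>
> - $S\to SS$, with probability $1/4$;
> - $S\to uSv$, with probability $\mu(u,v)/(4\|\mu\|_1)$, for each pattern;
> - $S\to uv$, with probability $\mu(u,v)/(2\|\mu\|_1)$, for each pattern.

A rule produces $3/4$ of a nonterminal on average, so the grammar defines a stochastic language $q$. Counting the pieces of all possible parses is an idea of Bod (2006). The merging argument below is a form of tree contraction (Miller & Reif, 1985).

**Small patterns.** For nonterminals $A,A'$ of the target, let $g_A(u)$ be the probability that $A$ derives $u$. Let $g_{AA'}(u,v)$ be the total probability of the partial derivation trees from $A$ to $uA'v$. A complete derivation has at most one node with prescribed numbers of letters to its left and to its right. So for fixed $A,|u|,|v|$, the numbers $g_{AA'}(u,v)$ sum to at most 1. The weights
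$$e(u,v)=\sum_{A,A'}g_{AA'}(u,v)+1[v=\lambda]\sum_Ag_A(u)$$
therefore sum, over all patterns, to at most $R=m(L+1)^2$.

In this section, put $\theta=\epsilon/N$, $s=(2R)^{-8}\theta^{1/k}$ and $\Lambda=R/\epsilon$. Call a pattern *small* if $e\ge s$ or $|uv|=1$. There are at most $R/s+2|\Sigma|$ small patterns. For a suitable polynomial $C$, the sample size is at least $4(R/s+2|\Sigma|)/\epsilon$.

By Lemma 1, with probability at least $1-3\epsilon$, every small pattern contained in $w\sim p$ has $\mu\ge e/\Lambda$. With probability at least $1-2\epsilon$, we also have $w\in W$ and $p(w)\ge\theta$. Fix a sample and a string $w$ with these properties.

**Segmentations.** Marking some nodes of a derivation of $w$, including the root, divides it into *pieces*. Each piece extends from a marked node down to the next marked nodes, which are its *holes*. The marking is a *segmentation* if every piece has at most one hole or is a single binary rule with two holes.

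A piece with no hole has pattern $(u,\lambda)$ and weight $g_A(u)$. A piece with one hole has pattern $(u,v)$ and weight $g_{AA'}(u,v)$. The weight of a binary rule is its probability. All these weights are at most 1.

The *outline* of a segmentation lists the nonterminals and spans of its marked nodes. There are at most $R^h$ outlines with at most $h$ pieces. The derivations of $w$ that have a given outline have total probability at most the product of the weights of its pieces.

**Few pieces suffice.** For each derivation, choose a segmentation in which all patterns are small and the number $h$ of pieces is minimal. Such segmentations exist, since we may mark every node.

Call a piece and one of its children *mergeable* if the child has no hole, or if both have one hole. Their union has at most one hole. By minimality its pattern is not small, so its weight is less than $s$.

Let $h\ge2$, and let $h_i$ count the pieces with $i$ holes. Then $h_0=h_2+1$, and there are at least $\max(h_0,h_1-h_2)$ mergeable pairs. This is at least $h/4$, because $h\le3h_0+(h_1-h_2)$. Each piece is in at most two mergeable pairs. These pairs thus form paths, and at least $h/8$ of them are disjoint.

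Merging the disjoint pairs gives an outline with at most $h$ pieces and product of weights at most $s^{h/8}$. The derivations with $h\ge8k$ therefore have total probability at most
$$\sum_{h\ge8k}R^hs^{h/8}=\sum_{h\ge8k}2^{-h}\theta^{h/(8k)}\le\theta/2\le p(w)/2 .$$

It follows that some outline has fewer than $8k$ pieces, only small patterns, and product of weights at least $p(w)/(2R^{8k})$. Replace each of its pieces by the corresponding rule of Algorithm 2. This gives a derivation of $w$ in which each rule has probability at least the weight of its piece divided by $4P\Lambda$. Hence $q(w)\ge p(w)/B^k$, with $B=2(4P\Lambda R)^8$. □

### 6.2. A conditional lower bound

An *$r$-XOR equation* on $v$ variables consists of $r$ independent uniform indices in $\{1,\dots,v\}$ and a binary label. In a *random* list of equations, the labels are uniform. In a *planted* list, a secret in $\{0,1\}^v$ is drawn uniformly. Each label is then the parity of the indexed secret bits, flipped independently with probability $1/4$.

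**Planted noisy XOR conjecture.** *For every fixed $r\ge3$, every randomized polynomial-time test between planted and random lists of $\lfloor v^{r/2-1}\rfloor$ equations has advantage tending to 0 as $v\to\infty$.*

This is a weak form of a standard assumption (Alekhnovich, 2003; Feldman et al., 2015). It is supported by lower bounds for statistical algorithms (Feldman et al., 2015) and for sums of squares (Kothari et al., 2017). Our reduction follows the parity encodings of Kearns et al. (1994) and Sharan et al. (2018).

A *learner with exponent $\alpha\ge0$* receives $m,L,N$ and $\lceil N^\alpha(mL)^a\rceil$ binary strings, for some constant $a\ge0$. It runs in time polynomial in $m$, $L$ and the sample size. It always returns a stochastic language $q$ that can be evaluated within the same time.

**Theorem 3.** *Assume the planted noisy XOR conjecture. Consider a learner with exponent $\alpha$, and an integer $j\ge1$ with $\alpha j<1/2$. For arbitrarily large $m$, there is a target $p$ on $\{0,1\}^L$, with $L=O(\log m)$ and $N=2^L$, such that*
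$$\Pr\big[q(w)\ge p(w)\,m^{-j/18}\big]<1/2 ,$$
*where the probability is over the run of the learner and an independent $w\sim p$. The target is computed by a deterministic probabilistic automaton with at most $m$ states, and by a PCFG in Chomsky normal form with at most $m$ nonterminals.*

*Proof.* Fix $r$ so large that $\alpha j(r+1)+4a<r/2-2$. Let $v=2^b$, $m=v^3$ and $L=j(r+1)b$.

A string consists of $j$ independent blocks. Each block has $r$ uniform indices, written in binary, followed by $b$ labels. Each of the $jb$ label positions has its own secret, and carries the noisy parity of that secret on the indices of its block. An automaton need only store the position, the bits of the current index and $b$ partial parities. This takes at most $(L+1)v^2\le m-2$ states for large $b$. Two more nonterminals, one for each letter, turn it into a PCFG.

Suppose that the stated probability is at least $1/2$ for all large $b$ and all secrets. Run the learner, take one further example $w$, and accept if $q(w)\ge10\cdot2^{-L}$.

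For $w\sim p$, the number $2^Lp(w)$ is a product of $jb$ independent factors, equal to $3/2$ with probability $3/4$ and to $1/2$ otherwise. Their mean binary logarithm exceeds $0.18$. So $2^Lp(w)\ge v^{0.18j}$ with probability $1-o(1)$. Since $m^{j/18}=v^{j/6}$, the test accepts with probability at least $1/2-o(1)$. On uniform strings it accepts with probability at most $1/10$, by Markov's inequality.

Now take a list of $r$-XOR equations, and choose a label position uniformly. Use the equations for that label and for the indices of its block. Draw the other indices uniformly, generate the earlier labels from new secrets, and make the later labels uniform. By telescoping, the acceptance probabilities for planted and random lists differ by at least $1/(3jb)$. This test uses $O(v^{r/2-2})$ equations.

To amplify the gap, split a longer list into $b^3$ groups. Add to the labels of each group the parities of a new uniform secret. Planted groups then become independent planted lists, and random groups remain random. Compare the acceptance frequency on these groups with its value on $b^3$ simulated random lists. By Hoeffding's inequality, this distinguishes the two cases with advantage tending to 1. It uses fewer than $v^{r/2-1}$ equations and polynomial time, contrary to the conjecture. □

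For $\alpha<1/2$ and $j=1$, Theorem 3 gives $\mathbb E\,H(p,q)^2\ge1/2-o(1)$. So, under the conjecture, the exponent of Theorem 1 cannot be lowered. For $\alpha=1/k$ with fixed $k\ge3$, take $j=\lceil k/2\rceil-1$. The loss is then $m^{\Omega(k)}$, while Theorem 2 with fixed $\epsilon$ loses $m^{O(k)}$ on the same targets.

## 7. Conclusion

Bailly et al. (2009) replaced the state-by-state construction of an automaton with a single optimization over prefixes and suffixes. We have shown that a single convex optimization over triples of fragments handles both rational and context-free targets from unparsed strings. It needs no spectral assumption and tolerates misspecification. Under the planted noisy XOR conjecture, its exponent $1/2$ is the best possible in polynomial time.

The results have limits. The number $N$ is usually exponential in the length of the strings, the polynomial factors are large, and the running time of Algorithm 1 may exceed $N$. Neither algorithm recovers the target grammar. Theorem 2 is proved only when the target is a PCFG. It remains open whether the guarantee of Theorem 1 can be reached in time nearly linear in the sample size.
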